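\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\hat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\us}{\underline\sigma}
\newcommand{\os}{\bar\sigma}
\newcommand{\gn}{\mathfrak n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Identification of stochastic Volterra equations with additive noise
under volatility ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
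\maketitle

\textbf{Abstract}. We ask how much of the deterministic kernel in
$X(t)=\phi(t)+\int_0^tK(t,s)dB_s$ can be recovered when $B$ is a non-degenerate
$G$-Brownian motion. Suppose that $B$ is one-dimensional with ambiguous
volatility, and that the kernel is $L^2$-continuous and acts without delay. Then
the worst-case values of running and terminal costs determine $K$ up to a sign
depending on $s$. If $X$ is scalar, a scalar Markov process has the same costs
only when $X$ is itself Markov. Both statements fail for classical Brownian
motion. For noise of any dimension and arbitrary square integrable kernels, we
give a necessary and sufficient condition for two terminal states to have the
same sublinear law.

\section{Introduction}

Let $W$ be a standard Brownian motion. The simplest stochastic Volterra integral
equation (SVIE) has additive noise and a deterministic kernel:
\[
X(t)=\phi(t)+\int_0^tK(t,s)dW_s,\qquad t\in[0,T].
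\]
Its law depends on $K$ only through the covariance, and many kernels share one
covariance. For example, $\int_0^t(2-3s/t)dW_s$ is again a Brownian motion; see
L\'evy \cite{Levy} and Hida \cite{Hida} for such representations. Expected
running and terminal costs contain still less information, since they depend only
on the one-time marginals. They cannot distinguish a system with memory from a
Markov process with the same marginals, as in the mimicking theorem of Gy\"ongy
\cite{Gyongy}.

In Peng's theory of $G$-expectation \cite{Peng}, the volatility of the noise is
only known to lie in a given set. SVIEs driven by $G$-Brownian motion were solved
in \cite{ZLH,LZ}. Zhao and Hu \cite{ZH} proved a maximum principle for them, with
the cost functional
\begin{equation}\label{cost}
J=\E\Big[\varphi(X(T))+\int_0^Tg(s,X(s))ds\Big]
\end{equation}
(we suppress the control). It is known that sublinear laws are sensitive to the
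order of independent variables. Hu and Li \cite{HL} showed that, apart from
trivial cases, mutual independence forces maximal distributions. Bayraktar and
Munk \cite{BM} showed that an invertible linear image of two or more sequentially
independent copies of a $G$-normal variable is not $G$-normal, and left open the
non-invertible maps of rank at least two. Fractional processes have been built
from a Volterra kernel by Biagini, Mazzon and Oberpriller \cite{BMO}, and from a
moving-average kernel by Gu and Zhang \cite{GZ}. We know of no earlier criterion
for two kernels to give the same sublinear law, or the same costs.

In this paper, we regard (\ref{cost}) as data and the kernel of
\begin{equation}\label{SVIE}
X(t)=\phi(t)+\int_0^tK(t,s)dB_s,\qquad t\in[0,T],
\end{equation}
as the unknown. Here $B$ is a non-degenerate $d$-dimensional $G$-Brownian motion.
We obtain three results.

First, let $d=1$ with ambiguous volatility, and let $K$ be $L^2$-continuous and
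without delay (assumptions (H1)--(H3) below). Then the numbers (\ref{cost})
determine $K(t,s)$ up to a sign depending on $s$, and hence determine the law of
the whole process (Theorem \ref{main1}). This fails for $d=2$. Second, under the
same assumptions, a scalar $X$ shares its costs with a scalar Markov process only
if $X$ is Markov (Theorem \ref{main2}). Third, for every $d$ and every square
integrable matrix function $f$, we classify the laws of $\int_0^TfdB$, that is, of
the terminal states. A complete invariant is the unparametrized curve of sublinear
functions
\[
t\longmapsto\int_0^tG(f_s^{\top}\,\cdot\,f_s)ds,
\]
with the open arcs along which the integrand is linear removed (Theorems
\ref{nec} and \ref{suff}). This yields a classification of the laws of the
processes (\ref{SVIE}) under (H1)--(H3) in every dimension. It also answers the
question of \cite{BM}, and shows that the processes of \cite{BMO} and \cite{GZ}
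are different when the volatility is ambiguous.

There are two difficulties. A cost contains no product $X(t_1)X(t_2)$, so the
relative sign of $K(t_1,s)$ and $K(t_2,s)$ is not directly visible. We use one
cost to select a worst-case measure, under which $X(t_1)$ comes from an
oscillating Brownian motion, and then compute a third moment of $X(t_2)$. The
classification of terminal laws is an initial-to-final inverse problem; see
\cite{AAC} for the recovery of a potential in the linear heat equation. Our
equation is fully nonlinear, may be degenerate, and is only measurable in time.
Moreover $G$ may be piecewise linear, so one cannot expand it to second order. We
linearize once, following an idea of Isakov \cite{Isakov}, around a payoff whose
curvature takes a second value on sparse layers. The generator is then read off
from the time that a fast path needs to cross these layers.

Section 2 collects the tools from $G$-expectation, and Section 3 formulates the
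problem. Section 4 treats the cost functional. The necessary condition for
equality of terminal laws is proved in Section 5. Its sufficiency and its
consequences are given in Section 6.

\section{Preliminaries}

\subsection{\texorpdfstring{$G$}{G}-expectation}

Let $B$ be the canonical process on $\Omega_T=C_0([0,T];\R^d)$, and let
$\mathbb S_d$ be the space of symmetric $d\times d$ matrices. Throughout,
\[
G(A)=\tfrac12\max_{\gamma\in\Sigma}\tr[\gamma A],\qquad
\us^2\Id\le\gamma\le\os^2\Id\ \text{ for }\gamma\in\Sigma,\qquad \us>0,
\]
where $\Sigma\subset\mathbb S_d$ is compact and convex. For $d=1$ we take
$\Sigma=[\us^2,\os^2]$. We refer to \cite{Peng} for the $G$-expectation $\E$, the
conditional expectation $\E_t$, independence, and the spaces $L_G^p$ and $M_G^p$.
The space $C_{l.Lip}$ consists of the locally Lipschitz functions whose gradient
has polynomial growth.

\begin{theorem}[\cite{DHP,DNS,Peng}]\label{rep}
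Let $\mathcal P$ be the set of laws under which $B$ is a martingale with
$d\langle B\rangle_s=\gamma_sds$ and $\gamma_s\in\Sigma$. Then $\mathcal P$ is
weakly compact. For $\xi\in L^1_G(\Omega_T)$, the map $P\mapsto E_P[\xi]$ is
continuous on $\mathcal P$ and its maximum is $\E[\xi]$. For
$\eta\in M_G^1(0,T;\mathbb S_d)$,
\begin{equation}\label{Kzero}
\E\Big[\frac12\int_0^T\tr[\eta_sd\langle B\rangle_s]-\int_0^TG(\eta_s)ds\Big]=0.
\end{equation}
\end{theorem}

Given $\xi_1,\dots,\xi_m\in L_G^1(\Omega_T)$, put $\mathcal P_0=\mathcal P$ and
let $\mathcal P_k$ be the set of maximizers of $E_P[\xi_k]$ over
$\mathcal P_{k-1}$. These sets are nonempty and compact. Define
\[
\mathbb L(\xi_1,\dots,\xi_m)=\max_{P\in\mathcal P_{m-1}}E_P[\xi_m].
\]
The next lemma iterates Danskin's formula for the derivative of a maximum, which
also underlies the maximum principles of \cite{HJ,ZH}.

\begin{lemma}\label{lex}
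The function $a\mapsto\E[\sum_ia_i\xi_i]$ on $[0,\infty)^m$ determines
$\mathbb L(\xi_1,\dots,\xi_m)$.
\end{lemma}

\begin{proof}
For $\eta\in L^1_G(\Omega_T)$ we claim that
\[
\lim_{\varepsilon\downarrow0}\frac1\varepsilon
\Big(\max_{\mathcal P_{k-1}}E_P[\xi_k+\varepsilon\eta]
-\max_{\mathcal P_{k-1}}E_P[\xi_k]\Big)=\max_{\mathcal P_k}E_P[\eta].
\]
The quotient is at least the right side. It is at most $E_{P_\varepsilon}[\eta]$,
where $P_\varepsilon$ attains the first maximum, and every limit point of
$P_\varepsilon$ lies in $\mathcal P_k$. This proves the claim. Apply it for
$k=1,\dots,m-1$ with $\eta=\sum_{i>k}a_i\xi_i$.
\end{proof}

\subsection{Integrals of deterministic functions}

For $f\in L^2(0,T;\R^{n\times d})$ set
\[
I(f)=\int_0^Tf_sdB_s,\qquad
\G_t(A)=\int_0^tG(f_s^\top Af_s)ds,\quad A\in\mathbb S_n.
\]
The vector $I(f)$ belongs to every $L^p_G$, with norm at most $C_p\|f\|_{L^2}$.
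The increment $\xi=\int_s^tfdB$ is independent of the path up to time $s$, has
mean zero under every $P\in\mathcal P$, and satisfies
\begin{equation}\label{quad}
\E\big[\tfrac12\langle A\xi,\xi\rangle\big]=\G_t(A)-\G_s(A).
\end{equation}
We write $\xi\sim\tilde\xi$ if $\varphi(\xi)$ and $\varphi(\tilde\xi)$ have the
same sublinear expectation for all bounded Lipschitz $\varphi$. When all moments
are finite, this equality extends to $C_{l.Lip}$.

\section{Identification problem}

We consider (\ref{SVIE}) with a jointly measurable deterministic kernel
$K(t,s)\in\R^{n\times d}$, extended by zero to $s>t$. This is the state equation
of \cite{ZH} for a fixed deterministic control, with coefficients that depend
neither on the state nor on $\omega$, and with no $d\langle B\rangle$ term. A
linear drift $\int_0^tb(t,s)X(s)ds$ with continuous deterministic $b$ can be
absorbed into $\phi$ and $K$ by the resolvent of $b$. State-dependent diffusion
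coefficients are not treated here. We use the following assumptions.

\medskip
(H1) The function $\phi$ is deterministic and continuous, and
$t\mapsto K(t,\cdot)$ is continuous from $[0,T]$ to $L^2(0,T;\R^{n\times d})$.

(H2) For each $r\in(0,T]$, we have $\int_0^r|K(t,s)|^2dt>0$ for a.e.
$s\in(0,r)$.

(H3) $G(vv^\top)+G(-vv^\top)>0$ for each $v\in\R^d\setminus\{0\}$.
\medskip

Assumption (H2) says that the noise acts without delay. Assumption (H3) says that
the variance is ambiguous in every direction; for $d=1$ it means $\us<\os$. The
kernels $(t-s)^{H-1/2}$ with $H>0$, and L\'evy's kernel $2-3s/t$, satisfy (H1)
and (H2).

All processes below are adapted and continuous in $L_G^p$ for every $p$. For
(\ref{SVIE}) this follows from (H1).

\begin{definition}
Two $\R^n$-valued processes \emph{have the same costs} if they give the same
value to (\ref{cost}) for all $\varphi\in C_c^\infty(\R^n)$ and
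$g\in C_c^\infty([0,T]\times\R^n)$. They \emph{have the same law} if their
finite-dimensional distributions agree.
\end{definition}

\begin{problem}
Decide when two systems of the form (\ref{SVIE}) have the same costs, the same
terminal law, or the same law.
\end{problem}

Call $\Gamma(x)$ an \emph{additive functional} if it is a finite sum of terms
$\psi(x(t))$ and $\int_0^t\psi(x(s))ds$, with various $t\in[0,T]$ and
$\psi\in C_{l.Lip}(\R^n)$.

\begin{lemma}\label{add}
If $X$ and $\tilde X$ have the same costs, then
$\E[\Gamma(X-\phi)]=\E[\Gamma(\tilde X-\phi)]$ for every additive functional
$\Gamma$ and every continuous deterministic $\phi$.
\end{lemma}

\begin{proof}
Take $\varphi=0$. By truncation and uniform approximation, the costs agree for all
continuous $g$ of polynomial growth. Take
$g(s,x)=\sum_i\ell_i(s)\psi_i(x-\phi(s))$, where each continuous function
$\ell_i$ approximates a Dirac mass or the indicator of an interval. The integrals
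converge in $L^1_G$, by the $L^p_G$-continuity of the processes.
\end{proof}

\section{Identification from the cost functional}

In this section $d=1$ and $\us<\os$.

\subsection{Worst-case measures and a moment identity}

Let $\varsigma(y)=\os$ for $y\ge0$ and $\varsigma(y)=\us$ for $y<0$. Put
\[
\iota(y)=y/\varsigma(y),\qquad \varphi_*(y)=y|y|/\varsigma(y),
\]
and let $\gn_\tau$ be the centered Gaussian density of variance $\tau$. The worst
case for $\varphi_*$ is the oscillating Brownian motion $dY=\varsigma(Y)dW$ of
Keilson and Wellner \cite{KW}. Explicit solutions of the $G$-heat equation of the
type used below appear in \cite{PYY}.

\begin{proposition}\label{cubic}
Let $f,h\in L^2(0,T)$ with $f\ne0$. Set $c(s)=\int_0^sf_r^2dr$ and
\[
L(y)=\mathbb L\big(\varphi_*(y+I(f)),\,I(h)^2,\,I(h)^3\big).
\]
Then for every $x>0$,
\begin{equation}\label{moment}
\us L(\os x)+\os L(-\us x)=6\us\os(\os^2-\us^2)
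\int_{\{f\neq0\}}h_s^2\,\gn_{c(s)}(x)\Big(\int_0^sf_rh_rdr\Big)ds.
\end{equation}
\end{proposition}

\begin{proof}
Write $Y_s=y+\int_0^sfdB$ and $Z_s=\int_0^shdB$. For a function $b$ of polynomial
growth, define
\[
U_b(\tau,y)=
\begin{cases}
(\gn_\tau*b)(\iota(y)),& b\text{ even},\\
\varsigma(y)\,(\gn_\tau*b)(\iota(y)),& b\text{ odd},
\end{cases}
\]
with $\gn_0*b=b$. For $\tau>0$, both $U_b$ and $\partial_yU_b$ are locally
Lipschitz across $y=0$, and
$\partial_\tau U_b=\frac12\varsigma^2\partial_{yy}U_b$ for $y\ne0$. Under each
$P\in\mathcal P$, the occupation formula gives
$\int_0^T1_{\{Y_s=0\}}f_s^2ds=0$. It\^o's formula therefore applies after
mollification. As long as $c(s)<\tau$, it gives
\begin{equation}\label{ito}
dU_b(\tau-c(s),Y_s)=\partial_yU_b\,dY_s
+\tfrac12f_s^2\big(\gamma_s-\varsigma(Y_s)^2\big)\partial_{yy}U_b\,ds.
\end{equation}

\textbf{Step 1.} We identify $\mathcal P_1$ and $\mathcal P_2$. For $b(x)=x|x|$
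we have $U_b(0,\cdot)=\varphi_*$, and $\partial_{yy}U_b$ is bounded and has
strictly the sign of $y$. By (\ref{ito}), $E_P[\varphi_*(Y_T)]\le U_b(c(T),y)$,
with equality exactly when
\begin{equation}\label{P1}
\gamma_s=\varsigma(Y_s)^2\qquad ds\otimes P\text{-a.e. on }\{f\ne0\}.
\end{equation}
Some $P\in\mathcal P$ satisfies both (\ref{P1}) and $\gamma=\os^2$ on $\{f=0\}$.
Indeed, let $Y$ be an oscillating Brownian motion started at $y$ and run with the
clock $c$. Let $W'$ be an independent Brownian motion, and take the law of
$\int f^{-1}1_{\{f\ne0\}}dY+\os\int1_{\{f=0\}}dW'$. Hence $\mathcal P_1$ is
described by (\ref{P1}).

For $P\in\mathcal P_1$ and $c(s)>0$, (\ref{ito}) yields
\begin{equation}\label{marg}
E_P[U_b(0,Y_s)]=U_b(c(s),y)
\end{equation}
for bounded continuous $b$, even or odd. The even case shows that $P(Y_s=0)=0$,
so $b$ may also be discontinuous at the origin. Note that
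\begin{equation}\label{split}
\varsigma(y)^2=\us\os+(\os-\us)\varsigma(y)\sgn y,\qquad y\neq0.
\end{equation}
Thus $E_P[\varsigma(Y_s)^2]$ is the same for all $P\in\mathcal P_1$. Since
$E_P[I(h)^2]=\int_0^Th_s^2E_P[\gamma_s]ds$, the set $\mathcal P_2$ consists of
those $P\in\mathcal P_1$ for which $\gamma=\os^2$ a.e. on $\{f=0,\ h\ne0\}$.

\textbf{Step 2.} Let $P\in\mathcal P_2$. Since $E_P[Z_s]=0$,
\[
E_P[Z_T^3]=3\int_0^Th_s^2E_P[Z_s\gamma_s]ds
=3(\os-\us)\int_{\{f\ne0\}}h_s^2E_P[Z_sU_{\sgn}(0,Y_s)]ds.
\]
For a.e. $s\in\{f\ne0\}$ we have $c(r)<c(s)$ for all $r<s$. The process
$U_{\sgn}(c(s)-c(r),Y_r)$, $r\le s$, is then a bounded martingale. As
$\partial_yU_{\sgn}(\tau,y)=2\gn_\tau(\iota(y))$, we get
\[
E_P[Z_sU_{\sgn}(0,Y_s)]
=2\int_0^sf_rh_rE_P\big[\varsigma(Y_r)^2\gn_{c(s)-c(r)}(\iota(Y_r))\big]dr.
\]
By (\ref{split}) and (\ref{marg}), the expectation inside the integral equals
\[
\us\os\,\gn_{c(s)}(\iota(y))
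+(\os-\us)\varsigma(y)\big(\gn_{c(r)}*(\gn_{c(s)-c(r)}\sgn)\big)(\iota(y)).
\]
The last convolution is odd. Its contribution therefore cancels when we add the
values at $y=\os x$ and $y=-\us x$ with weights $\us$ and $\os$. What remains is
(\ref{moment}).
\end{proof}

\subsection{Uniqueness of the kernel}

\begin{theorem}\label{main1}
Let $d=1$, $0<\us<\os$ and $n\ge1$. Let $X$ and $\tilde X$ be given by
(\ref{SVIE}), with the same $B$ and with data $(\phi,K)$ and
$(\tilde\phi,\tilde K)$ satisfying (H1) and (H2). The following are equivalent.

(i) $X$ and $\tilde X$ have the same costs.

(ii) $\phi=\tilde\phi$, and there is a Borel function
$\theta:[0,T]\to\{-1,1\}$ such that, for each $t$,
$\tilde K(t,s)=\theta(s)K(t,s)$ for a.e. $s$.

(iii) $X$ and $\tilde X$ have the same law.
\end{theorem}

\begin{proof}
Under each $P\in\mathcal P$, the law of $\int\theta dB$ belongs to $\mathcal P$.
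So (ii) gives an inequality between the distributions, and (iii) follows by
symmetry. Riemann sums show that (iii) implies (i). Now assume (i). By Lemma
\ref{add} with linear functionals, $\phi=\tilde\phi$, and we may suppose that both
vanish.

\textbf{Step 1.} We recover absolute values. We have
\begin{equation}\label{freeze}
E_P\Big[\int_0^r|X(t)|^2dt\Big]
=\int_0^r\Big(\int_0^r|K(t,s)|^2dt\Big)E_P[\gamma_s]ds.
\end{equation}
By (H2), the maximizers of (\ref{freeze}) are the laws with $\gamma=\os^2$ a.e.
on $[0,r]$. For each component $i$ it follows that
\[
-\mathbb L\Big(\int_0^r|X(s)|^2ds,\,-X^i(t)^2\Big)
=\os^2\int_0^rK^i(t,s)^2ds+\us^2\int_r^TK^i(t,s)^2ds.
\]
By Lemmas \ref{lex} and \ref{add}, the left side is the same for $\tilde X$.
Differentiation in $r$ gives $|K^i(t,\cdot)|=|\tilde K^i(t,\cdot)|$ a.e.

\textbf{Step 2.} We recover products. Let $f=K^i(t_1,\cdot)$ and
$h=K^j(t_2,\cdot)$, and define $\tilde f,\tilde h$ in the same way. We claim that
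$fh=\tilde f\tilde h$ a.e. By Step 1 we may assume $f\ne0$. The function $L$ of
Proposition \ref{cubic} is common to the two systems, by Lemmas \ref{lex} and
\ref{add}. So are $c$, $h^2$ and $\{f\neq0\}$, by Step 1. Put
\[
D(s)=\int_0^s(f_rh_r-\tilde f_r\tilde h_r)dr,\qquad
\nu(ds)=1_{\{f\ne0\}}h_s^2c(s)^{-1/2}D(s)ds.
\]
The signed measure $\nu$ is finite, since $|D(s)|\le2c(s)^{1/2}\|h\|_{L^2}$. By
(\ref{moment}),
\[
\int e^{-x^2/(2c(s))}\nu(ds)=0\qquad\text{for all }x>0.
\]
By uniqueness of the Laplace transform, the image of $\nu$ under $c$ is zero.
Since $f=0$ a.e. on each level set of $c$, we obtain
$\nu([0,t])=\nu(\{c\le c(t)\})=0$ for all $t$. Hence $D=0$ a.e. on $\{fh\ne0\}$.
An absolutely continuous function has zero derivative a.e. on its zero set, so
$fh=\tilde f\tilde h$ a.e. on $\{fh\neq0\}$. Elsewhere both products vanish by
Step 1.

\textbf{Step 3.} For a.e. $s$, the countable families $(K^i(t,s))$ and
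$(\tilde K^i(t,s))$, indexed by $i$ and rational $t$, have the same pairwise
products. They therefore differ by one sign $\theta(s)$. We read it off from the
first nonzero entry, and put $\theta(s)=1$ if there is none. By (H1), the identity
in (ii) extends to all $t$.
\end{proof}

In particular, $\int_0^t(2-3s/t)dB_s$ and $B_t$ do not have the same costs,
although they have the same distribution for each fixed $t$.

\begin{remark}
For $d=2$ the costs need not determine the law, even under (H1)--(H3). Let $T=2$,
\[
\Sigma=\{\gamma:\gamma_{11},\gamma_{22}\in[2,3],\ \gamma_{12}=1\},\qquad
X_\pm(t)=(1-t)^+B^1_t\pm(t-1)^+B_t^2.
\]
The laws differ, because $\E[X_\pm(1/2)X_\pm(2)]=\pm1/4$. On diagonal matrices,
$G$ is a sum of two one-dimensional generators. Hence a sum of solutions of the
two one-dimensional $G$-heat equations solves the two-dimensional one. This gives
$\E[\xi(B^1)+\eta(B^2)]=\E[\xi(B^1)]+\E[\eta(B^2)]$, first for cylinder
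functionals and then for their limits. Since $B^2$ and $-B^2$ have the same law,
$X_+$ and $X_-$ have the same costs.
\end{remark}

\subsection{Markov processes with the same costs}

Call a real process $\tilde X$ on a $G$-expectation space of any dimension
\emph{Markov} if, for $r\le t$ and $\psi\in C_{l.Lip}(\R)$, there is
$v\in C_{l.Lip}(\R)$ with $\E_r[\psi(\tilde X(t))]=v(\tilde X(r))$. This class
contains the solutions of scalar $G$-SDEs with a deterministic initial value and
continuous deterministic coefficients that are uniformly Lipschitz in the state.

\begin{theorem}\label{main2}
Let $n=d=1$ and $0<\us<\os$, and assume (H1) and (H2). The following are
equivalent.

(i) $X$ has the same costs as some real Markov process.

(ii) For all $r\le t$ there is $a\in\R$ such that $K(t,\cdot)=aK(r,\cdot)$ a.e.
on $[0,r]$.

(iii) $X$ is Markov.
\end{theorem}

\begin{proof}
We may assume $\phi=0$. Under (ii), $X(t)=aX(r)+\int_r^tK(t,s)dB_s$, which gives
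(iii). Clearly (iii) implies (i). Assume (i), fix $0<r<t$, and put
$f=K(r,\cdot)$ and $h=K(t,\cdot)1_{[0,r]}$.

\textbf{Step 1.} Let $v$ correspond to $\psi(x)=x^4$ for the Markov process. For
$X$ itself, $\E_r[X(t)^4]=\pi(I(h))$, where $\pi(x)=x^4+6mx^2+3m^2$ and
$m=\os^2\int_r^tK(t,s)^2ds$. By Lemma \ref{add},
\begin{equation}\label{mk}
\E[\Gamma(X)+b\,\pi(I(h))]=\E[\Gamma(X)+b\,v(I(f))],\qquad b\ge0,
\end{equation}
for every additive functional $\Gamma$ of the path on $[0,r]$. Put
$\eta=\pi(I(h))-v(I(f))$. The choice $\Gamma(X)=-v(X(r))$, $b=1$ gives
$\E[\eta]=0$.

Next take $0<r_1<\dots<r_N=r$ and $\xi_k=\pm\int_0^{r_k}X(s)^2ds$. By
(\ref{freeze}) and (H2), $\mathcal P_N$ consists of the laws for which $\gamma$ is
a prescribed step function on $[0,r]$, with values in $\{\us^2,\os^2\}$ chosen by
the signs. Lemma \ref{lex} and (\ref{mk}) give $E_P[\eta]=0$ for these laws. Such
step functions approximate a constant $\gamma_0\in(\us^2,\os^2)$ in the weak$^*$
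topology of $L^\infty$. The covariances of the Gaussian pairs $(I(f),I(h))$ then
converge. Hence the law $P^0$ with $\gamma\equiv\gamma_0$ satisfies
$E_{P^0}[\eta]=0=\E[\eta]$.

\textbf{Step 2.} For $s<r$, write
\[
Y_s=\int_0^sfdB,\quad Z_s=\int_0^shdB,\quad
V_f=\gamma_0\int_s^rf_u^2du,\quad V_h=\gamma_0\int_s^rh_u^2du.
\]
On $(s,r]$, replace $\gamma_0$ by $\gamma_0(1+\varepsilon\zeta)$, where $\zeta$ is
a bounded function of the path up to time $s$. For small $|\varepsilon|$ the new
law lies in $\mathcal P$, and the expectation of $\eta$ becomes
\[
E_{P^0}\big[(\gn_{(1+\varepsilon\zeta)V_h}*\pi)(Z_s)
-(\gn_{(1+\varepsilon\zeta)V_f}*v)(Y_s)\big].
\]
This is maximal at $\varepsilon=0$. Since $\zeta$ is arbitrary,
\begin{equation}\label{foc}
12V_h(Z_s^2+m+V_h)=V_f\,(\gn_{V_f}*v)''(Y_s)\qquad P^0\text{-a.s.},
\end{equation}
where the right side is zero if $V_f=0$.

If $h=0$, take $a=0$. Otherwise let $s^*\in(0,r]$ be the first zero of $V_h$. For
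$s<s^*$, (\ref{foc}) shows that $V_f>0$ and that $Z_s^2$ is a function of $Y_s$.
The pair $(Y_s,Z_s)$ is centered Gaussian, so $Z_s$ is a multiple of $Y_s$. Thus
$h=af$ a.e. on $[0,s^*]$ for some $a\ne0$.

For $s<s^*$ close to $s^*$, the variable $Y_s$ is non-degenerate. By (\ref{foc}),
$(\gn_{V_f}*v)''$ is then a quadratic polynomial with leading coefficient
$12a^2V_h/V_f$. Further Gaussian convolution preserves this coefficient, so
$V_h/V_f$ is a positive constant for these $s$. Hence $V_f$ also vanishes at
$s^*$, and $f=h=0$ a.e. on $[s^*,r]$. This proves (ii).
\end{proof}

For example, if $H\ne1/2$, no real Markov process has the costs of
$\int_0^t(t-s)^{H-1/2}dB_s$.

\section{Necessary condition for equality of terminal laws}

From now on $d$ is arbitrary. We compare $I(f)$, where
$f\in L^2(0,T;\R^{n\times d})$, with a second integral
$\tilde I(\tilde f)=\int_0^{\tilde T}\tilde fd\tilde B$ in $\R^n$. The second
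system may have its own horizon, noise dimension and non-degenerate generator
$\tilde G$. Assumptions (H1)--(H3) are not needed in this section.

\begin{definition}
Let $\mathcal A$ be the set of times $s$ at which $A\mapsto G(f_s^\top Af_s)$ is
not linear. Let $\mathcal S$ be the union of $\{0,T\}$ and the support of the
measure $1_{\mathcal A}ds$. The \emph{reduced curve} of $f$ is the set of
functions
\[
\mathcal R(f)=\{\G_t:t\in\mathcal S\}.
\]
\end{definition}

For classical Brownian motion, $\mathcal R(f)=\{0,\G_T\}$ records only the
covariance. Under (H3) we have $\mathcal A=\{f\ne0\}$, and $\mathcal R(f)$ is the
whole curve $\{\G_t:0\le t\le T\}$.

\subsection{The linearized equation and its exponential growth}

Fix $A\in\mathbb S_n$ and $e\in\R^n$. Set $q(t)=|f_t^\top e|^2$ and
\begin{align*}
F(t,r)&=G\big(f_t^\top(A+ree^\top)f_t\big)-G(f_t^\top Af_t),\\
S\psi&=\E\big[\tfrac12\langle AI(f),I(f)\rangle
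+\psi(\langle e,I(f)\rangle)\big]-\G_T(A).
\end{align*}
By (\ref{quad}), the law of $I(f)$ determines $\G_T$ and $S$. The function
$2F(t,\cdot)$ is convex, with slopes in $[\us^2q(t),\os^2q(t)]$. Call $r$
\emph{regular} if $r\mapsto\G_T(A+ree^\top)$ is differentiable at $r$. All but
countably many $r$ are regular. For such $r$, the one-sided derivatives of
$F(t,\cdot)$ at $r$ have equal integrals, so $2\partial_rF(t,r)$ exists for a.e.
$t$.

Fix regular values $r_0,r_1$ and put
\[
a_i(t)=2\partial_rF(t,r_i),\qquad c_i(t)=\int_0^ta_i(s)ds,\qquad
\rho=\sqrt{a_0/a_1},
\]
with $\rho=1$ where $q=0$. Then $\us/\os\le\rho\le\os/\us$.

We now define the payoffs. Let $\vartheta\in C^\infty(\R;[0,1])$ be $0$ on
$(-\infty,0]$ and $1$ on $[1,\infty)$. Let $k\in C_b^\infty(\R;[1,2])$ and
$0<\kappa\le1/4$. For $x\in\R$ and $|z|\le1/2$, set
$\zeta=\kappa^{-2}(|z|-\kappa k(x)/2)$ and
\[
R(x,z)=r_1+(r_0-r_1)\vartheta(\zeta),\qquad
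\beta_0(x,z)=\vartheta(\zeta-1),\qquad \beta_1(x,z)=\vartheta(-\zeta).
\]
These extend to smooth functions of period one in $z$. We have $R=r_i$ wherever
$\beta_i>0$. The function $\beta_2=1-\beta_0-\beta_1$ is nonnegative, and
\begin{equation}\label{frac}
\int_0^1\beta_1dz=\kappa k(x)+O(\kappa^2),\qquad\int_0^1\beta_2dz=O(\kappa^2).
\end{equation}
For $\lambda\ge1$, define $\psi$ and $\chi$ by
\[
\psi''(y)=R\big(y/\lambda,\,y/\sqrt\lambda\big),\quad\psi(0)=\psi'(0)=0,\qquad
\chi(y)=e^{\lambda y}\vartheta(\lambda^2+1-y).
\]
Finally, let $\varepsilon=(\lambda\|\chi\|_{C^3})^{-1}$ and
\[
Q_{\kappa,\lambda}=\varepsilon^{-1}\big(S(\psi+\varepsilon\chi)-S\psi\big).
\]
None of $\psi,\chi,\varepsilon$ depends on $f$ or $G$.

\begin{lemma}\label{travel}
For each $\kappa$, we have $Q_{\kappa,\lambda}>0$ for large $\lambda$, and
\[
\limsup_{\lambda\to\infty}\Big|\frac{\log Q_{\kappa,\lambda}}{\lambda^2}
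-\frac{c_0(T)}2+\kappa\int_0^Tk(c_0(t))(\rho(t)-1)a_0(t)dt\Big|\le C\kappa^2,
\]
where $C$ does not depend on $\kappa$.
\end{lemma}

\begin{proof}
Constants $C$ are independent of $\kappa$, $\lambda$ and the index $j$ below.
Constants $C_\kappa$, and those in $O_\kappa$, may also depend on $\kappa$.

\textbf{Step 1.} We approximate $S$ by smooth equations. Extend $F$ and $q$ by
zero outside $[0,T]$. Mollify $F$ in $(t,r)$ at scale $1/j$ and add
$\us^2r/(2j)$; call the result $F^j$. Let $q_j$ be the corresponding mollification
of $q$, plus $1/j$. Then $F^j$ is smooth and convex in $r$, and
\[
\us^2q_j\le2\partial_rF^j\le\os^2q_j,\qquad q_j\to q\ \text{ in }L^1,\qquad
\int_0^T\sup_{|r|\le N}|F^j-F|dt\to0\ \text{ for each }N.
\]
The uniformly parabolic quasilinear problem
\[
v_t+\big(\partial_rF^j(t,v)v_y\big)_y=0,\qquad v(T,\cdot)=\psi'',
\]
has a classical solution with $v$, $v_y$, $v_{yy}$ and $v_t$ bounded
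\cite[Chapter V, Theorem 8.1]{LSU}. Regard it as a linear equation in divergence
form. In the clock $\int q_jdt$, its coefficient lies in $[\us^2/2,\os^2/2]$. Its
fundamental solution is a probability density with a Gaussian upper bound that
depends only on these two numbers \cite{Aronson}. Therefore
\begin{equation}\label{curv}
|v|\le\|\psi''\|_\infty,\qquad|v(t,y)-\psi''(y)|\le C\|\psi'''\|_\infty.
\end{equation}

The function $w(t,y)=\psi(y)+\int_t^TF^j(s,v(s,y))ds$ satisfies $w_{yy}=v$ and
$w_t+F^j(t,w_{yy})=0$. Let $I_t=\int_0^tfdB$. Apply It\^o's formula to
$\frac12\langle AI_t,I_t\rangle+w(t,\langle e,I_t\rangle)$, and use (\ref{Kzero})
with $\eta_t=f_t^\top(A+v(t,\langle e,I_t\rangle)ee^\top)f_t$. This gives
\[
|S\psi-w(0,0)|\le\int_0^T\sup_{|r|\le\|\psi''\|_\infty}|F^j-F|dt
\longrightarrow0\qquad(j\to\infty).
\]
The same statements hold for the functions $v^\varepsilon,w^\varepsilon$
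associated with $\psi+\varepsilon\chi$.

\textbf{Step 2.} The bounded function $u=(w^\varepsilon-w)/\varepsilon$ solves
\[
u_t+\tfrac12\alpha u_{yy}=0,\quad u(T,\cdot)=\chi,\qquad
\alpha=2\int_0^1\partial_rF^j\big(t,v+\theta(v^\varepsilon-v)\big)d\theta.
\]
Let $Y$ solve the classical equation $dY_t=\sqrt{\alpha(t,Y_t)}dW_t$, $Y_0=0$. By
Step 1,
\begin{equation}\label{Qlim}
E[\chi(Y_T)]=u(0,0)\longrightarrow Q_{\kappa,\lambda}\qquad(j\to\infty).
\end{equation}

Define $\alpha^*(t,y)=a_i(t)$ if $\psi''(y)=r_i$. For all other $y$, let
$\alpha^*$ be the projection of $\alpha$ onto $[\us^2q(t),\os^2q(t)]$. We claim
that $\omega_j(t)=\sup_y|\alpha-\alpha^*|$ satisfies
\begin{equation}\label{omega}
\lim_{\lambda\to\infty}\limsup_{j\to\infty}\int_0^T\omega_jdt=0.
\end{equation}
The projection changes $\alpha$ by at most $\os^2|q_j-q|$. By (\ref{curv}), both
$v$ and $v^\varepsilon$ are within $\delta=C_\kappa\lambda^{-1/2}$ of $\psi''$.
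Where $\psi''=r_i$, convexity therefore places $\alpha$ between the difference
quotients of $2F^j(t,\cdot)$ over $[r_i-2\delta,r_i-\delta]$ and over
$[r_i+\delta,r_i+2\delta]$. As $j\to\infty$ and then $\delta\to0$, both quotients
tend to $a_i$ in $L^1(0,T)$, because $r_i$ is regular. This proves (\ref{omega}).

\textbf{Step 3.} We estimate $E[e^{\lambda Y_T}]$ with perturbed test functions,
in the manner of Evans \cite{Evans}. Choose a smooth function $\rho_\kappa$ with
values in $[\us/\os,\os/\us]$ and $\int_0^T|\rho-\rho_\kappa|q\,dt\le\kappa^2$.
For $\mu=\us/\os$, put
\[
p(t,x,z)=\beta_0+\rho_\kappa(t)\beta_1+\mu\beta_2,\qquad
\bar p(t,x)=\int_0^1p\,dz\ge\us/\os.
\]
Below, functions of $(x,z)$ are evaluated at $(y/\lambda,y/\sqrt\lambda)$. We have
$\sqrt{\alpha^*}=\sqrt{a_0}$ where $\beta_0>0$, and
$\rho\sqrt{\alpha^*}=\sqrt{a_0}$ where $\beta_1>0$. Everywhere,
$\mu\sqrt{\alpha^*}\le\sqrt{a_0}$. Hence
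\begin{equation}\label{slope}
\alpha p^2-a_0\le C\big(\omega_j+|\rho-\rho_\kappa|q\big).
\end{equation}
Define
\begin{align*}
\Psi(t,x)&=\int_t^Tk\big(x+c_0(s)-c_0(t)\big)(\rho(s)-1)a_0(s)ds,\\
\Phi(t,x)&=x+\tfrac12\big(c_0(T)-c_0(t)\big)-\kappa\Psi(t,x).
\end{align*}
The $x$-derivatives of $\Psi$ are bounded and do not depend on $\kappa$. For a.e.
$t$, $\Psi_t=-a_0[k(x)(\rho-1)+\Psi_x]$. By (\ref{frac}),
$\bar p=1+\kappa k(x)(\rho_\kappa-1)+O(\kappa^2)$. Expanding in $\kappa$, we find
\begin{equation}\label{eik}
\big|\Phi_t+\tfrac12a_0(\Phi_x/\bar p)^2\big|
\le C\big(\kappa^2+|\rho-\rho_\kappa|\big)q.
\end{equation}
The corrector $\Xi(t,x,z)=\Phi_x\int_0^z(p/\bar p-1)dz'$ is periodic in $z$. Set
\[
\Lambda(t,y)=\lambda^2\Phi(t,y/\lambda)
+\lambda^{3/2}\Xi(t,y/\lambda,y/\sqrt\lambda).
\]
This function is smooth in $y$ and absolutely continuous in $t$, and
\[
\Lambda_y=\lambda p\,\Phi_x/\bar p+O_\kappa(\lambda^{1/2}),\quad
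\Lambda_{yy}=O_\kappa(\lambda^{1/2}),\quad
\Lambda_t=\lambda^2\Phi_t+O_\kappa\big(\lambda^{3/2}(1+q)\big).
\]
Let $\mathcal N=\Lambda_t+\frac12\alpha(\Lambda_{yy}+\Lambda_y^2)$. By
(\ref{slope}) and (\ref{eik}), $\mathcal N\le\lambda^2\mathcal E(t)$, where
\[
\mathcal E=C\big(\kappa^2q+|\rho-\rho_\kappa|q+\omega_j\big)
+C_\kappa\lambda^{-1/2}(1+q+q_j).
\]
If we take $\mu=\os/\us$ instead, then $\mu\sqrt{\alpha^*}\ge\sqrt{a_0}$, and the
same construction gives $\mathcal N\ge-\lambda^2\mathcal E(t)$.

In both cases $\alpha\Lambda_y^2$ is bounded, so
$\exp(\Lambda(t,Y_t)-\int_0^t\mathcal N(s,Y_s)ds)$ is a martingale. Also
$\Lambda(0,0)=\lambda^2\Phi(0,0)$ and
$\Lambda(T,y)=\lambda y+O_\kappa(\lambda^{3/2})$. Together, the two cases give
\[
\big|\lambda^{-2}\log E[e^{\lambda Y_T}]-\Phi(0,0)\big|
\le\int_0^T\mathcal E\,dt+C_\kappa\lambda^{-1/2}.
\]
Finally, $\chi(y)=e^{\lambda y}$ for $y\le\lambda^2$, so
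\[
0\le E[e^{\lambda Y_T}]-E[\chi(Y_T)]
\le e^{-\lambda^3}E[e^{2\lambda Y_T}]\le e^{-\lambda^3+C\lambda^2}.
\]
Let $j\to\infty$ and then $\lambda\to\infty$, using (\ref{Qlim}) and
(\ref{omega}).
\end{proof}

\begin{proposition}\label{line}
Suppose that $I(f)\sim\tilde I(\tilde f)$. Let $t\in[0,T]$,
$\tau\in[0,\tilde T]$ and $e\in\R^n$, and put $\Delta=\G_t-\tilde\G_\tau$. If
$\Delta(ee^\top)=0$, then
\[
\Delta(A+ree^\top)=\Delta(A)\qquad\text{for all }A\in\mathbb S_n,\ r\in\R.
\]
\end{proposition}

\begin{proof}
Fix $A$. The two systems have the same regular values, the same $c_0(T)$ and the
same $Q_{\kappa,\lambda}$. Apply Lemma \ref{travel} to both, divide by $\kappa$,
and let $\kappa\to0$. The admissible functions $k$ span $C_b^\infty(\R)$, and
$c_0$ maps $a_0dt$ to Lebesgue measure on $[0,c_0(T)]$. Hence the image of
$\rho a_0dt$ under $c_0$ equals the image of $\tilde\rho\tilde a_0dt$ under
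$\tilde c_0$.

Let $\varrho$ be the density of this image; it takes values in
$[\us/\os,\os/\us]$. The map $c_0$ is injective outside an $a_0dt$-null set, so
$\rho=\varrho\circ c_0$ outside such a set. Since $a_1=\rho^{-2}a_0$, we have
$c_1(t)=\int_0^{c_0(t)}\varrho(u)^{-2}du$, and likewise for the second system.
Thus
\[
|c_1(t)-\tilde c_1(\tau)|\le(\os/\us)^2\,|c_0(t)-\tilde c_0(\tau)|.
\]
Let $r_0\to+\infty$ through regular values. By convexity and homogeneity,
$a_0(s)\to2G(f_s^\top ee^\top f_s)$. So
$c_0(t)-\tilde c_0(\tau)\to2\Delta(ee^\top)=0$, and $c_1(t)=\tilde c_1(\tau)$.
This says that the Lipschitz function $r\mapsto\Delta(A+ree^\top)$ has derivative
zero at every regular value $r_1$.
\end{proof}

\subsection{Necessary condition}

Proposition \ref{line} matches the two clocks separately for each direction $e$.
It remains to show that the matching does not depend on $e$.

\begin{theorem}\label{nec}
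Let $G,\tilde G$ be non-degenerate, and let $f,\tilde f$ be deterministic and
square integrable. If $I(f)\sim\tilde I(\tilde f)$, then
$\mathcal R(f)=\mathcal R(\tilde f)$.
\end{theorem}

\begin{proof}
Write $x\odot y=xy^\top+yx^\top$ and $\mathcal W_t(A)=\G_t(A)+\G_t(-A)$. Let
$\tilde w_s(A)=\tilde G(\tilde f_s^\top A\tilde f_s)
+\tilde G(-\tilde f_s^\top A\tilde f_s)$ be the density of
$\tilde{\mathcal W}$. It is a seminorm, and it is nonzero exactly when
$s\in\tilde{\mathcal A}$.

\textbf{Step 1.} Let $N=n(n+1)/2$. We choose $e_1,\dots,e_N\in\R^n$ such that

(a) the matrices $E_i=e_ie_i^\top$ form a basis of $\mathbb S_n$;

(b) the convex function $x\mapsto\G_T(xx^\top)=\tilde\G_{\tilde T}(xx^\top)$ is
differentiable at each $e_i$;

(c) $\tilde w_s(e_i\odot e_j)>0$ for all $i\ne j$ and a.e.
$s\in\tilde{\mathcal A}$.

\noindent
Almost every $N$-tuple has properties (a) and (b). For $s\in\tilde{\mathcal A}$,
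the kernel of $\tilde w_s$ is orthogonal to some nonzero $M_s\in\mathbb S_n$, and
$\{(x,y):\langle M_sx,y\rangle=0\}$ is a null set. By Fubini's theorem, almost
every $N$-tuple also has property (c).

If a sum of two convex functions is differentiable at a point, then so is each
summand. Hence (b) also holds for every $\G_t$ and every $\tilde\G_\tau$.

\textbf{Step 2.} Fix $t$. By continuity, there are $\tau_i$ with
$\tilde\G_{\tau_i}(E_i)=\G_t(E_i)$. The function
$\Delta_i=\G_t-\tilde\G_{\tau_i}$ is Lipschitz and positively homogeneous. By
Proposition \ref{line}, it is invariant under translation along $E_i$. So for
$x\in\R^n$ and $\varepsilon\downarrow0$,
\[
\Delta_i\big((e_i+\varepsilon x)(e_i+\varepsilon x)^\top\big)
=\varepsilon\Delta_i(e_i\odot x)+O(\varepsilon^2).
\]
By the differentiability in Step 1, $\Delta_i(e_i\odot x)$ is linear in $x$.
Adding its values at $x$ and $-x$, we get
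$\mathcal W_t(e_i\odot x)=\tilde{\mathcal W}_{\tau_i}(e_i\odot x)$. In particular,
\[
\tilde{\mathcal W}_{\tau_i}(e_i\odot e_j)=\mathcal W_t(e_i\odot e_j)
=\tilde{\mathcal W}_{\tau_j}(e_i\odot e_j).
\]
By (c), the interval between $\tau_i$ and $\tau_j$ meets $\tilde{\mathcal A}$ in a
null set. Thus $\Delta_1-\Delta_i$ is linear, and
$\Delta_1(A+rE_i)=\Delta_1(A)+r\Delta_1(E_i)$ for all $A$, $r$ and $i$. By (a),
$\Delta_1$ is linear. Therefore $\mathcal W_t=\tilde{\mathcal W}_{\tau_1}$.

\textbf{Step 3.} Call the components of $[0,\tilde T]\setminus\tilde{\mathcal S}$
gaps. There are at most countably many, and $\tilde{\mathcal W}$ is constant on
the closure of each. Each level set of $t\mapsto\mathcal W_t$ is an interval that
meets $\mathcal A$ in a null set. So for a.e. $t\in\mathcal A$, the point $\tau_1$
lies in the closure of no gap.

For such $t$ we have $\tau_1\in\tilde{\mathcal S}$. Moreover $\tau_i=\tau_1$ for
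all $i$, since otherwise the open interval between them would lie in a gap. Then
$\Delta_1$ vanishes on a basis, and
$\G_t=\tilde\G_{\tau_1}\in\mathcal R(\tilde f)$. These $t$ are dense in the
support of $1_{\mathcal A}ds$. The set $\mathcal R(\tilde f)$ is compact and
contains $\G_0$ and $\G_T$. Hence $\mathcal R(f)\subset\mathcal R(\tilde f)$, and
equality follows by symmetry.
\end{proof}

\section{Sufficient condition and consequences}

\begin{theorem}\label{suff}
Let $G,\tilde G$ be non-degenerate, and let $f,\tilde f$ be deterministic and
square integrable. If $\mathcal R(f)=\mathcal R(\tilde f)$, then
$I(f)\sim\tilde I(\tilde f)$.
\end{theorem}

\begin{proof}
We use Krylov's mollification argument \cite{Krylov}. Let $m(t)=\G_t(\Id)$. Its
derivative is comparable to $|f_t|^2$, so $f=0$ a.e. on each level set of $m$,
and $m(t)$ determines $\G_t$. The set
$M=m(\mathcal S)=\tilde m(\tilde{\mathcal S})$ is compact. We may assume
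$m(T)>0$.

Given $\delta>0$, choose $0=m_0<\dots<m_N=m(T)$ in $M$ so that each interval
$(m_{i-1},m_i)$ either has length at most $\delta$ or misses $M$. Choose
$t_i\in\mathcal S$ and $\tau_i\in\tilde{\mathcal S}$ with
$m(t_i)=\tilde m(\tau_i)=m_i$, starting at $0$ and ending at $T$ and $\tilde T$.
Then $\G_{t_i}=\tilde\G_{\tau_i}$. Put
\[
\Pi_iu(x)=\E\Big[u\Big(x+\int_{t_{i-1}}^{t_i}fdB\Big)\Big],
\]
and define $\tilde\Pi_i$ in the same way.

If $(m_{i-1},m_i)$ misses $M$, then $\mathcal A\cap(t_{i-1},t_i)$ and
$\tilde{\mathcal A}\cap(\tau_{i-1},\tau_i)$ are null sets. Both increments then
have deterministic quadratic variation. They are classical Gaussian vectors with
the same covariance, and $\Pi_i=\tilde\Pi_i$. In the other case, Taylor's formula
and (\ref{quad}) give
\[
\big|\Pi_iu-u-(\G_{t_i}-\G_{t_{i-1}})(D^2u)\big|
\le C\|D^3u\|_\infty(m_i-m_{i-1})^{3/2},
\]
and the same bound holds for $\tilde\Pi_i$.

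Let $\varphi$ be bounded and $1$-Lipschitz. The functions
$u_i=\Pi_{i+1}\cdots\Pi_N\varphi$ are $1$-Lipschitz, and
$u_0(0)=\E[\varphi(I(f))]$ by independence. Their mollifications $u_i^\varepsilon$
at scale $\varepsilon$ satisfy $\|D^3u_i^\varepsilon\|_\infty\le C\varepsilon^{-2}$.
Since $\Pi_i$ is sublinear and commutes with translations,
$\Pi_iu_i^\varepsilon\le u_{i-1}^\varepsilon$. In both cases, therefore,
\[
\tilde\Pi_iu_i^\varepsilon\le u_{i-1}^\varepsilon
+C\varepsilon^{-2}\sqrt\delta\,(m_i-m_{i-1}).
\]
Iteration gives
$\E[\varphi(\tilde I(\tilde f))]\le\E[\varphi(I(f))]+2\varepsilon
+C\varepsilon^{-2}\sqrt\delta\,m(T)$. Let $\delta\to0$, then $\varepsilon\to0$,
and exchange the two systems.
\end{proof}

We return to the Volterra equation. For $\mathbf t=(t_1,\dots,t_l)$, let
$K_{\mathbf t}(s)\in\R^{nl\times d}$ be the matrix obtained by stacking
$K(t_1,s),\dots,K(t_l,s)$.

\begin{theorem}\label{process}
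Let $X$ and $\tilde X$ be $\R^n$-valued processes of the form (\ref{SVIE}) on
$[0,T]$, with non-degenerate generators $G$ and $\tilde G$. Suppose that both
satisfy (H1)--(H3). They have the same law if and only if $\phi=\tilde\phi$ and,
for every $\mathbf t$ and a.e. $s$,
\begin{equation}\label{gen}
G\big(K_{\mathbf t}(s)^\top AK_{\mathbf t}(s)\big)
=\tilde G\big(\tilde K_{\mathbf t}(s)^\top A\tilde K_{\mathbf t}(s)\big)
\qquad\text{for all }A\in\mathbb S_{nl}.
\end{equation}
Suppose in addition that $\tilde G=G$ and that, for a.e. $s$, the rows of the
matrices $K(t,s)$ with $t$ rational span $\R^d$. Then (\ref{gen}) holds if and only
if there is a measurable matrix function $\Theta$ with
$\Theta(s)\Sigma\Theta(s)^\top=\Sigma$ such that, for each $t$,
$\tilde K(t,s)=K(t,s)\Theta(s)$ for a.e. $s$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{suff}. Suppose that the laws agree, so that
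$\phi=\tilde\phi$. Let $\G^{\mathbf t}$ be the curve of $K_{\mathbf t}$, and fix
$r\in[0,T]$. By Theorem \ref{nec} and (H3), the compact set
$\{\tau:\tilde\G^{\mathbf t}_\tau=\G_r^{\mathbf t}\}$ is nonempty. It shrinks when
$\mathbf t$ is enlarged, so one $\tau$ belongs to all these sets. Since also
$\G_T^{\mathbf t}=\tilde\G_T^{\mathbf t}$,
\[
\int_r^TG\big(K(t,s)^\top K(t,s)\big)ds
=\int_\tau^T\tilde G\big(\tilde K(t,s)^\top\tilde K(t,s)\big)ds
\qquad\text{for all }t.
\]
The left side vanishes for $t\le r$. If $\tau<r$, this contradicts (H2) for
$\tilde K$. In the same way, $\tau>r$ contradicts (H2) for $K$. Hence $\tau=r$.
Differentiating in $r$, for $A$ in a countable dense set, gives (\ref{gen}).

For the last assertion, fix $s$ outside a null set, and take a rational tuple for
which $M=K_{\mathbf t}(s)$ has rank $d$. Let $\tilde M=\tilde K_{\mathbf t}(s)$.
With $A=xx^\top$, (\ref{gen}) shows that $M^\top$ and $\tilde M^\top$ have the same
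kernel. Thus $\tilde M=M\Theta(s)$ for a unique matrix $\Theta(s)$. It is
measurable in $s$ and does not change when $\mathbf t$ is enlarged. Since
$M^\top AM$ runs over $\mathbb S_d$, (\ref{gen}) says that
$\Theta(s)\Sigma\Theta(s)^\top$ and $\Sigma$ have the same support function. By
(H1), the identity $\tilde K=K\Theta$ extends to all $t$. The converse is
immediate.
\end{proof}

Recall that $\xi$ is \emph{$G$-normal}, for some generator, if
$a\xi+b\xi'\sim\sqrt{a^2+b^2}\,\xi$ for all $a,b\ge0$, where $\xi'$ is an
independent copy of $\xi$.

\begin{corollary}
Under (H3), $I(f)$ is $G$-normal if and only if every $\G_t$ is a multiple of
$\G_T$. In particular, let $Y=(Y_1,\dots,Y_l)^\top$ have sequentially independent
coordinates with law $\mathcal N(0,[\us^2,\os^2])$, where $0<\us<\os$. For a
matrix $M$, the vector $MY$ is $G$-normal if and only if $M$ has rank at most one.
\end{corollary}

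\begin{proof}
Let $\xi=I(f)$ with $f\ne0$. Then $a\xi+b\xi'$ is the integral over $[0,2T]$ of
$af$ followed by $bf$. If the curve of $f$ is a segment, Theorem \ref{suff} shows
that $\xi$ is $G$-normal.

Conversely, parametrize the curve as $\mathcal C(u)$ by
$u=\G_t(\Id)\in[0,\ell]$, and set
$\mathcal D(u)=\mathcal C(u)-(u/\ell)\mathcal C(\ell)$. Theorem \ref{nec} with
$a=b=1$ gives
\[
2\mathcal D(u/2)=\mathcal D(u)=2\mathcal D((\ell+u)/2),\qquad0\le u\le\ell.
\]
So for each $A$, the supremum of $|\mathcal D(u)(A)|$ over $u$ equals half of
itself, and $\mathcal D=0$.

For the last assertion take $d=1$, and let $f$ be the $i$-th column of $M$ on
$[i-1,i)$. The curve is a segment exactly when the nonzero columns are parallel.
\end{proof}

This settles the case left open after Theorem 4.2 of \cite{BM}. Our last
consequence concerns the fractional $G$-Brownian motion
$B^H_t=\int_0^tK_H(t,s)dB_s$ of \cite{BMO}. Up to a positive constant, its kernel
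is
\[
K_H(t,s)=
\begin{cases}
s^{\frac12-H}\int_s^t(u-s)^{H-\frac32}u^{H-\frac12}du,&H>\frac12,\\[2pt]
(\frac ts)^{H-\frac12}(t-s)^{H-\frac12}
+(\frac12-H)s^{\frac12-H}\int_s^tu^{H-\frac32}(u-s)^{H-\frac12}du,&H<\frac12.
\end{cases}
\]
Each single increment of $B^H$ is stationary \cite{BMO}. Pairs of increments are
not.

\begin{corollary}
Let $d=1$, $0<\us<\os$, $H\in(0,1)\setminus\{1/2\}$ and $0<3t\le T$. Then
$(B^H_t,B^H_{2t})$ and $(B^H_{2t}-B^H_t,B^H_{3t}-B^H_t)$ have different laws.
\end{corollary}

\begin{proof}
For $d=1$ we have $\G_r(xx^\top)=\frac12\os^2\langle C_rx,x\rangle$, where
$C_r=\int_0^rf_sf_s^\top ds$. By Theorem \ref{nec}, equal laws would give the same
curve $\{C_r\}$, and hence the same limit of $C_r/\tr C_r$ as $r\downarrow0$.

Put $\beta=2H-1$ and let $s\downarrow0$. Then $K_H(t,s)$ is asymptotic to a
constant multiple of $s^{1/2-H}t^\beta$ if $H>1/2$, and of $s^{H-1/2}$ if $H<1/2$.
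The constants do not depend on $t$. So the integrand of the first pair has limiting
direction $(1,2^\beta)$ or $(1,1)$, respectively. In both cases
$\partial_tK_H(t,s)$ is a nonzero multiple of $(t/s)^{H-1/2}(t-s)^{H-3/2}$. So the
integrand of the second pair has limiting direction $(2^\beta-1,3^\beta-1)$. This
is never parallel to $(1,1)$. For $0<\beta<1$ it is not parallel to $(1,2^\beta)$,
because $3^\beta-1>4^\beta-2^\beta$ by strict concavity.
\end{proof}

The limit process of \cite{GZ}, where $H>1/2$, is defined by a moving-average
kernel and a shift-invariant family of volatilities. For that process the two pairs
have the same law. When $0<\us<\os$, it is therefore not a multiple of $B^H$ in
law.

\end{document}
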